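# On the Cost of Fixed Minibatches in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

At small finite learning rates, stochastic gradient descent (SGD) penalizes the norms of the minibatch gradients. This penalty depends on how the training set is split into minibatches. A random split estimates the average penalty without bias, so it may seem immaterial whether the split is drawn once or in every epoch. We prove that it matters, because *SGD overfits its own implicit regularizer*. We study two-layer linear networks with parallel branches of fan-in $p$, trained on noisy labels from a sparse teacher, and we compute the high-dimensional test error of the solution which SGD reaches. If an epoch contains more than $p$ minibatches, then fixing their composition has the same effect as discarding exactly $p$ of them, at every noise level. If it contains fewer, then SGD with vanishing weight decay hides all but one branch from the regularizer, and the test error obeys a lower bound which diverges as the number of minibatches approaches $p$.

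## 1 Introduction

Small batch training often generalizes better than gradient flow. Building on Barrett & Dherin (2021), Smith et al. (2021) traced this benefit to the learning rate $\epsilon$. They split $N$ examples into $m=N/B$ minibatches of size $B$, with costs $\hat C_k$ and mean cost $C$. They showed that over one epoch the mean SGD iterate approximately follows gradient flow on

$$C(\omega)+\epsilon\,C_{reg}(\omega),\qquad C_{reg}(\omega)=\frac1{4m}\sum_{k}\|\nabla\hat C_k(\omega)\|^2. \tag{1}$$

Their derivation shuffles only the order of the minibatches. To obtain the linear scaling rule between $\epsilon$ and $B$ (Goyal et al., 2017), they then average $C_{reg}$ over the partition. These two steps describe different algorithms. One keeps a single partition throughout training, while the other redraws it in every epoch.

In this work, we ask whether the two algorithms generalize equally well. The regularizer is an average of $m$ terms, so we might expect any difference to vanish when $m$ is large. However, SGD minimizes this average, and it can find parameters whose gradients cancel inside the particular minibatches it is given. We quantify this effect exactly in a solvable model. We find that $m$ must be large compared with the fan-in of a branch of the network.

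The closest earlier work is by Wu et al. (2023), who separate shuffling once from reshuffling in networks with batch normalization. There the partition changes the loss itself, and the results concern the training risk. Shumailov et al. (2021) study adversarially chosen batches. In our setting the partition is uniformly random and the loss does not depend on it.

Our analysis follows the slow motion of SGD along a manifold of minima. This approach was developed for freshly sampled noise by Blanc et al. (2020) and Li et al. (2022), and was recently applied to matrix sensing (arXiv:2612.13581). Beneventano (2023) studies the drift caused by sampling without replacement. To our knowledge, the statistical cost of reusing one random partition has not been identified before.

**Main Result.** An input consists of $G$ blocks $x_g\in\mathbb R^p$. The network has one linear branch per block, and outputs $\sum_g a_g^\top W_gx_g=\beta(\omega)\cdot x$, where $\beta_g=W_g^\top a_g$. We allow any initialization in which each matrix $\Theta_g=[a_g,W_g]$ has rank $p+1$. This holds almost surely for Gaussian weights of any scale, if the hidden width exceeds $p$.

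The teacher $\beta^*$ is any unit vector supported on the first $s$ blocks. We draw $n=N/2$ standard Gaussian inputs and label each one twice, independently, as $\beta^*\cdot x+\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$. The per-example cost is half the squared error.

SGD with *fixed minibatches* draws one uniformly random partition, and visits its batches in a fresh random order in each epoch. SGD with *resampled minibatches* also draws a fresh partition in each epoch. Writing $\omega_i$ for the iterate after $i$ steps, we study

$$\hat\beta=\lim_{\tau\to\infty}\ \lim_{\epsilon\to0}\ \beta\big(\omega_{\lfloor\tau/\epsilon^2\rfloor}\big), \tag{2}$$

where the inner limit is in probability. We prove that this limit exists. Its excess test error is $\|\hat\beta-\beta^*\|^2$. We then let $p\to\infty$, assuming for some constant $c_0>0$ that

$$s\ge p^{c_0},\qquad G\le p^{1/c_0},\qquad G/s\to\infty,\qquad m/p\to\mu\in(0,\infty), \tag{3}$$

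and that $N/(sp)$ has a positive finite limit.

Let $\Psi(u)=\sum_g\big[1-(1+u\|\beta_g^*\|^2)^{-1/2}\big]$. We define the learning curve

$$\mathcal E(N)=2\Psi(u)/u,\qquad\text{where } u>0 \text{ solves }\ N=p\,\big(\sigma^2u+4\Psi(u)\big). \tag{4}$$

Since $\Psi$ is increasing and strictly concave, $\mathcal E$ decreases strictly from 1 to 0. Our main result is that, in probability over the data and the partition,

$$\text{resampled minibatches:}\qquad \|\hat\beta-\beta^*\|^2=\mathcal E(N)+o(1), \tag{5}$$

$$\text{fixed minibatches, } \mu>1:\qquad \|\hat\beta-\beta^*\|^2=\mathcal E(N-pB)+o(1). \tag{6}$$

Fixing the partition therefore costs exactly $p$ minibatches of data.

When $\mu<1$ the regularizer no longer confines the weights. In this case only, we subtract a weight decay term $\kappa\epsilon^2\omega/2$ in each update, write $\hat\beta^\kappa$ for the limit in Equation 2, and let $\kappa$ vanish. We prove that

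$$\text{fixed minibatches, } \mu<1:\qquad \liminf_{\kappa\to0}\|\hat\beta^\kappa-\beta^*\|^2\ \ge\ \mu+\Big(1+\frac{\sigma^2}2\Big)\frac{\mu}{1-\mu}-o(1). \tag{7}$$

For example, suppose the $s$ teacher blocks have equal norms and $\sigma$ is small. Then $\mathcal E(N)\approx2(1-x)^2/(2-x)$, where $x=\min(1,N/4sp)$. At $N=4sp$, resampled minibatches recover the teacher almost perfectly. Fixed minibatches give an error near $1/3$ when $m=2p$, and they do no better than the zero predictor as $m/p$ falls to 1. This happens even though $m\to\infty$.

**Paper structure.** Section 2 shows that $\hat\beta$ solves a convex program. Section 3 derives Equations 5 and 6, and relates them to the linear scaling rule. Section 4 derives Equation 7. Three supporting calculations are given in the appendices.

## 2 A Long-Time Analysis of Stochastic Gradient Descent

We first evaluate the implicit regularizer at the minima of the loss, and then show that SGD minimizes it globally. The dimensions are fixed throughout this section, with $n\le Gp$.

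### 2.1 The Implicit Regularizer on the Set of Minima

Let $X=[X_1,\dots,X_G]$ be the matrix of inputs, and write the two labels of input $i$ as $y_i\pm\zeta_i$. Set $\eta=\sigma^2/2$. Then $y=X\beta^*+\sqrt\eta\,\xi$, where $X$, $\xi$ and $\zeta/\sqrt\eta$ are independent and standard Gaussian. In terms of the residual $r(\omega)=X\beta(\omega)-y$, the loss is $C=(\|r\|^2+\|\zeta\|^2)/2n$.

The minima form the set $\mathcal M=\{r=0\}$. Given $X$, the vector $y$ has a density. By Sard's theorem, the Jacobian $J$ of $r$ therefore almost surely has full row rank at every point of $\mathcal M$. Hence $\mathcal M$ is a closed analytic manifold, with tangent projector $P=I-J^\top(JJ^\top)^{-1}J$.

Let $k_i^\pm$ be the minibatch containing the label $y_i\pm\zeta_i$. Let $Z$ be the $n\times m$ matrix whose $i$-th row is $\zeta_i(\mathbf e_{k_i^-}-\mathbf e_{k_i^+})^\top$. On $\mathcal M$, the gradient of $\hat C_k$ with respect to $\beta_g$ is $\gamma_{kg}=X_g^\top Z\mathbf e_k/B$. Its gradients with respect to $a_g$ and $W_g$ are $W_g\gamma_{kg}$ and $a_g\gamma_{kg}^\top$. It follows that $C_{reg}+\kappa\|\omega\|^2/4$ agrees on $\mathcal M$ with

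$$R(\omega)=\frac14\sum_g\operatorname{tr}\big(\Theta_gD_g\Theta_g^\top\big),\qquad D_g=\begin{pmatrix}T_g+\kappa&0\\0&S_g+\kappa I\end{pmatrix}, \tag{8}$$

where $S_g=X_g^\top QX_g$, $T_g=\operatorname{tr}S_g$ and $Q=ZZ^\top/(mB^2)$. For resampled minibatches we average $C_{reg}$, and hence $Q$, over the partition. The two cases are

$$Q_{\rm fixed}=\frac{ZZ^\top}{mB^2},\qquad Q_{\rm resampled}=\frac{N-B}{(N-1)Bn}\operatorname{diag}(\zeta_i^2). \tag{9}$$

The second matrix has rank $n$, while the first has rank at most $m-1$.

### 2.2 The Solution Selected by SGD

Assume that every $D_g$ is positive definite, which holds if $\kappa>0$ or if every $S_g$ is invertible. We prove in Appendix A that for each $\tau>0$, the iterate $\omega_{\lfloor\tau/\epsilon^2\rfloor}$ converges in probability to $\omega(\tau)$, where

$$\dot\omega=-P\nabla R(\omega),\qquad\omega(0)\in\mathcal M, \tag{10}$$

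and every $\Theta_g(0)$ has rank $p+1$. We now show that $\beta(\omega(\tau))$ converges to a solution of

$$\min_{X\beta=y}\ \Omega_\kappa(\beta),\qquad\Omega_\kappa(\beta)=\sum_g\sqrt{T_g+\kappa}\ \big\|(S_g+\kappa I)^{1/2}\beta_g\big\|. \tag{11}$$

Since $R$ is coercive, the flow stays in a compact subset of $\mathcal M$. An analytic gradient flow with this property converges to a critical point $\omega^\infty$ (Łojasiewicz, 1984). With $\lambda=2(JJ^\top)^{-1}J\nabla R$, Equation 10 reads

$$\dot\Theta_g=-\tfrac12\Theta_gM_g,\qquad M_g=D_g-\begin{pmatrix}0&\lambda^\top X_g\\X_g^\top\lambda&0\end{pmatrix}. \tag{12}$$

The multiplier $\lambda$ is continuous on $\mathcal M$. Therefore $\lambda\to\lambda^\infty$, $M_g\to M_g^\infty$ and $\Theta_g^\infty M_g^\infty=0$.

We claim that $M_g^\infty\succeq0$. The rows of $\Theta_g$ are bounded solutions of the linear system $\dot v=-\frac12M_g(\tau)v$. They span $\mathbb R^{p+1}$ at $\tau=0$, so every solution is bounded.

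Suppose that $M_g^\infty$ has negative eigenvalues, all at most $-\delta<0$. Let $v_-$ be the component of $v$ in their eigenspaces, and set $H=\|v_-\|^2-\|v-v_-\|^2$. At late times $\|M_g-M_g^\infty\|\le\delta/4$. While $H>0$, we then have

$$\dot H\ \ge\ \delta\|v_-\|^2-\tfrac\delta4\|v\|^2\ \ge\ \tfrac\delta2\|v_-\|^2\ \ge\ \tfrac\delta2H.$$

A solution with $H>0$ at such a time is unbounded. This contradiction proves the claim.

Every point of $\mathcal M$ satisfies

$$4R(\omega)=\sum_g\operatorname{tr}\big(\Theta_gM_g^\infty\Theta_g^\top\big)+2\lambda^\infty\cdot y. \tag{13}$$

The sum is non-negative and vanishes at $\omega^\infty$, so $\omega^\infty$ minimizes $R$ on $\mathcal M$.

Finally, the Cauchy–Schwarz and AM–GM inequalities give $2R(\omega)\ge\Omega_\kappa(\beta(\omega))$. Equality can be reached for every $\beta$, by taking $W_g=a_g\beta_g^\top/\|a_g\|^2$ with a suitable $\|a_g\|$, or $\Theta_g=0$ if $\beta_g=0$. Thus $\beta(\omega^\infty)$ solves Equation 11.

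### Remarks on the Analysis

We repeat inputs so that the network has many minima but cannot fit every label. If it could, $C_{reg}$ would vanish on all of $\mathcal M$. Conflicting labels on a repeated input are a finite-dataset form of the label noise of Blanc et al. (2020). The passage from a quadratic penalty on a branch network to a group norm is well known. For instance, Orvieto et al. (2023) obtain a group Lasso in this way from noise injection.

We take $\epsilon\to0$ before $p\to\infty$, so $m\epsilon$ is small, as Equation 1 requires. We do not quantify how small $\epsilon$ must be. Our conclusions concern individual training runs, and not only the mean iterate.

## 3 Implicit Regularization and the Number of Minibatches

We now derive Equations 5 and 6, with $\kappa=0$. From here on, $o(1)$ and $O(1)$ are meant in probability and uniformly in $g$. Each estimate for a single branch fails with probability exponentially small in $p$, so a union bound covers all $G$ branches.

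We use two standard facts about a $j\times l$ standard Gaussian matrix $Y$ with $j\ge l$. Its singular values lie within $\sqrt l+x$ of $\sqrt j$, except with probability $2e^{-x^2/2}$. For an independent standard Gaussian $z$, the variable $z^\top(Y^\top Y)^{-1}z$ is distributed as $\chi^2_l/\chi^2_{j-l+1}$ (Muirhead, 1982).

We also use the convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). Let $w$ and $\mathbf u$ range over compact sets, let $\psi$ be continuous, and let $\mathbf G,\mathbf g,\mathbf h$ be independent and standard Gaussian. Define

$$\mathsf P=\min_w\max_{\mathbf u}\ \mathbf u^\top\mathbf Gw+\psi(w,\mathbf u),\qquad\mathsf A=\min_w\max_{\mathbf u}\ \|w\|\,\mathbf g\cdot\mathbf u+\|\mathbf u\|\,\mathbf h\cdot w+\psi(w,\mathbf u).$$

Then $\Pr(\mathsf P<x)\le2\Pr(\mathsf A\le x)$ for all $x$. If both sets are convex and $\psi$ is convex-concave, then also $\Pr(\mathsf P>x)\le2\Pr(\mathsf A\ge x)$.

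### 3.1 The Penalty in High Dimensions

We prove in Appendix B that, with probability tending to one, $Q_{\rm fixed}$ has rank $\nu=m-1$ and its non-zero eigenvalues agree up to a factor $1+o(1)$. Let the rows of $U$ and $U'$ be orthonormal bases of its range and its kernel. We set

$$Y=UX,\qquad X'=U'X,\qquad A_g=Y_g/\sqrt\nu,\qquad t^2=\frac p{1-1/\mu},\qquad\alpha=\frac{N-pB}{2sp}.$$

Since $Q$ depends only on $\zeta$ and the partition, the variables $Y$, $X'$, $U\xi$ and $U'\xi$ are independent and standard Gaussian.

For resampled minibatches, Appendix B shows that every $S_g$ is a common multiple of $I+o(1)$. In this case we set $\nu=0$, $U'=I$, $A_g=I$, $t^2=p$ and $\alpha=N/(2sp)$.

In both cases $\alpha$ has a positive limit, and $(n-\nu)/(st^2)=\alpha+o(1)$. The singular values of $A_g$ are bounded away from zero and infinity, and $\operatorname{tr}A_g^\top A_g=(1+o(1))p$. Consequently, uniformly in $\beta$, the penalty $\Omega_0(\beta)$ is a fixed multiple of $(1+o(1))V(\beta)$, where

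$$V(\beta)=s^{-1/2}\sum_g\|A_g\beta_g\|. \tag{14}$$

For any $\beta$ chosen in advance, $\|A_g\beta_g\|=(1+o(1))\|\beta_g\|$, so the two penalties agree. They differ once we optimize. If $z_g\in\mathbb R^p$ are independent standard Gaussian vectors, then

$$\max_{v\neq0}\ \frac{(z_g\cdot v)^2}{\|A_gv\|^2}=z_g^\top(A_g^\top A_g)^{-1}z_g=(1+o(1))\,t^2. \tag{15}$$

Fixed minibatches increase $t$, so a branch can fit noise more cheaply.

The key fact is that $t$ also captures the whole effect on a branch which carries signal. Write $\beta_g^*=\ell_g\theta_g$, with $\ell_g\ge0$ and $\theta_g$ a deterministic unit vector. For $c\in\mathbb R$ and $b\ge0$, define

$$\Phi_g(c,b)=\min\big\{\|A_gv\|-z_g\cdot v/t\ :\ v=c\,\theta_g+w,\ \ w\perp\theta_g,\ \ \|w\|\le b\big\}.$$

We prove in Appendix C that for both algorithms, uniformly in $(c,b)$,

$$\Phi_g(c,b)=\varphi(c,b)+o(1)\sqrt{c^2+b^2},\qquad\varphi(c,b)=\sqrt{c^2+b^2}-b. \tag{16}$$

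The function $\varphi$ does not depend on $\mu$. This is why the entire learning curve shifts.

### 3.2 A Deterministic Problem

To each $\beta$ we associate $c_g=\beta_g\cdot\theta_g$ and $b_g=\|\beta_g-c_g\theta_g\|$. Its error is $\Delta^2=\|\beta-\beta^*\|^2=\sum_g[(c_g-\ell_g)^2+b_g^2]$. We will compare Equation 11 with the minimization of the convex function

$$F(c,b)=s^{-1/2}\sum_g\varphi(c_g,b_g)+\sqrt{\alpha(\Delta^2+\eta)}. \tag{17}$$

Let $u$ solve $\alpha s=\eta u+2\Psi(u)$, and set $E=2\Psi(u)/u$. By Equation 4, $E=\mathcal E(2\alpha sp)$, which is the error claimed in Equations 5 and 6.

With $q_g=(1+u\ell_g^2)^{-1/2}$, the minimizer of $F$ is

$$(c_g^*,b_g^*)=(1-q_g)\,(\ell_g,\ u^{-1/2}).$$

To verify this, note that at this point $\Delta^2=\sum_g[(1-q_g^2)+(1-q_g)^2]/u=E$, and that $E+\eta=\alpha s/u$. The gradient of the last term of $F$ in $(c_g,b_g)$ is therefore $s^{-1/2}(-q_g\ell_g\sqrt u,\ 1-q_g)$. The vector $(q_g\ell_g\sqrt u,\ q_g-1)$ is a subgradient of $\varphi$ there, so the two contributions cancel.

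The minimum $F^*$ is at most $F(0,0)=\sqrt{\alpha(1+\eta)}$. Since $\varphi\ge0$, the error $\Delta$ is bounded on the set $\{F\le F^*+1\}$. On this set the last term of $F$ is strongly convex, with a modulus independent of the dimension. Hence there is a constant $C_1$ such that, for $0<\delta\le1/2$,

$$F(c,b)\le F^*+2\delta\quad\Longrightarrow\quad|\Delta^2-E|<C_1\sqrt\delta. \tag{18}$$

Writing $L=\sqrt{\alpha(E+\eta)}=\alpha s/\sqrt{su}$, we also have

$$s^{-1/2}\sum_gb_g^*=\Psi(u)/\sqrt{su}\ \le\ L/2. \tag{19}$$

### 3.3 The Test Error

The constraint $X\beta=y$ splits into $Y\beta=Uy$ and $X'\beta=U'y$. The second part says that $(\beta-\beta^*,\sqrt\eta)$ lies in the kernel of the standard Gaussian matrix $[X',-U'\xi]$.

Let $z=(z_g)$, $z_0\in\mathbb R$ and $\mathbf g\in\mathbb R^{n-\nu}$ be independent standard Gaussians. We call $\beta$ *admissible* if $z\cdot(\beta-\beta^*)+z_0\sqrt\eta\ge\|\mathbf g\|\sqrt{\Delta^2+\eta}$. After dividing by $t\sqrt s$, this condition takes the form

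$$\mathcal Z(\beta):=\frac{z\cdot\beta}{t\sqrt s}\ \ge\ (1+o(1))\sqrt{\alpha(\Delta^2+\eta)}, \tag{20}$$

where the $o(1)$ is uniform in $\beta$.

We apply the min-max theorem conditionally on $(Y,U\xi)$, with $\psi=0$, $\|\mathbf u\|\le1$ and $x\downarrow0$. For any compact set determined by $(Y,U\xi)$, it gives two implications between events of probability tending to one:

- If the set contains no admissible point, then it contains no solution of $X'\beta=U'y$.
- If the set is convex and contains an admissible point, then it contains such a solution.

We now fix $\delta\in(0,1/2]$.

**A small penalty determines the error.** Let $\beta$ be admissible, with $V(\beta)\le F^*+\delta$. Then $s^{-1/2}\sum_g\|\beta_g\|=O(1)$, so Equation 16 gives

$$V(\beta)-\mathcal Z(\beta)\ge s^{-1/2}\sum_g\varphi(c_g,b_g)-o(1).$$

Adding Equation 20, we find $V(\beta)\ge(1-o(1))F(c,b)-o(1)$. Equation 18 then yields $|\Delta^2-E|<C_1\sqrt\delta$.

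We apply the first implication to the compact set $\{V\le F^*+\delta,\ |\Delta^2-E|\ge C_1\sqrt\delta\}$. It follows that every solution of $X\beta=y$ with $V\le F^*+\delta$ has error within $C_1\sqrt\delta$ of $E$.

**A small penalty is attainable.** We construct an admissible point $\beta=v+\beta'+\beta''$ which satisfies $Y\beta=Uy$.

For $g\le s$, let $v_g$ attain $\Phi_g(c_g^*,b_g^*)$, chosen as a measurable function of $(A_g^\top A_g,z_g)$. For $g>s$, let $v_g=0$. Then $\|v-\beta^*\|^2\le E$, and Equation 16 gives

$$V(v)-\mathcal Z(v)=F^*-L+o(1).$$

We have $\|z_g\|\le(1+o(1))t$ and $\sum_gc_g^*\,z_g\cdot\theta_g=O(1)$. Equation 19 therefore implies $|\mathcal Z(v)|\le L/2+o(1)$. The deficit $D=L+\delta/2-\mathcal Z(v)$ is thus positive and bounded.

We spread this deficit over the irrelevant branches. Set $\beta'_g=0$ for $g\le s$, and

$$\beta'_g=\frac{D\sqrt s}{G-s}\cdot\frac{t\,(A_g^\top A_g)^{-1}z_g}{z_g^\top(A_g^\top A_g)^{-1}z_g}\qquad\text{for } g>s.$$

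Then $\mathcal Z(\beta')=D$. By Equation 15, $V(\beta')=D+o(1)$ and $\|\beta'\|^2=O(s/G)=o(1)$.

For resampled minibatches we take $\beta''=0$. For fixed minibatches we must still remove the defect $Yx+\sqrt\eta\,U\xi$, where $x=\beta^*-v-\beta'$. Condition on $z$ and on all the matrices $Y_g^\top Y_g$. These determine $x$, while the $Y_g$ remain independent and symmetric in sign. The conditional mean of $\|Yx\|^2$ is therefore $\sum_g\|Y_gx_g\|^2=O(\nu)$, so the defect has norm $O(\sqrt\nu)$.

The first $s$ blocks of $Y$ form a $\nu\times sp$ matrix whose smallest singular value is $(1-o(1))\sqrt{sp}$. We can thus remove the defect with a vector $\beta''$ supported on these blocks, of norm $O(s^{-1/2})$. Both $V(\beta'')$ and $\mathcal Z(\beta'')$ are $o(1)$.

The resulting point satisfies

$$\Delta^2\le E+o(1),\qquad\mathcal Z(\beta)=L+\delta/2+o(1),\qquad V(\beta)\le F^*+\delta/2+o(1).$$

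It is admissible by Equation 20. By the second implication, the compact convex set $\{Y\beta=Uy,\ V\le F^*+2\delta/3\}$ contains a solution of $X\beta=y$.

Since $\hat\beta$ minimizes $V$ up to a factor $1+o(1)$, we obtain $V(\hat\beta)\le F^*+\delta$. Its error is therefore within $C_1\sqrt\delta$ of $E$. As $\delta$ was arbitrary, this proves Equations 5 and 6.

### 3.4 Consequences for the Linear Scaling Rule

Smith et al. (2021) show that the averaged regularizer depends only on $\epsilon/B$, provided that $B\ll N$ and that the gradient noise dominates the full batch gradient. Both conditions hold here, since $\nabla C=0$ on $\mathcal M$. Accordingly, Equation 5 does not depend on $B$. Equation 6 shows that fixed minibatches require a further condition, $B\ll N/p$. When $B$ is of order $N/p$, the batch size changes which solution is selected, even at constant $\epsilon/B$.

The cost can be reduced by storing a fixed number $K$ of independent partitions, and choosing one at random in each epoch. The matrix $Q$ is then the average of $K$ copies of $Q_{\rm fixed}$, and Appendix B applies with $\nu=K(m-1)$. If $K\mu>1$, the proof above holds with $K\mu$ in place of $\mu$. It gives the error $\mathcal E(N-pB/K)+o(1)$.

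## 4 Fixed Minibatches and Hidden Branches

We now take $\mu<1$, and keep the matrices $U$, $U'$, $Y$ and $X'$ of Section 3.1. Given $Q$, the traces $T_g$ are independent with a common continuous distribution. The smallest is attained at a unique index $g_0$, which is uniformly distributed. In particular, $g_0>s$ with probability tending to one.

If $X\beta=y$, the triangle inequality gives

$$\Omega_0(\beta)\ \ge\ \sqrt{T_{g_0}}\,\|Q^{1/2}y\|+\sum_{g\ne g_0}\big(\sqrt{T_g}-\sqrt{T_{g_0}}\big)\|Q^{1/2}X_g\beta_g\|. \tag{21}$$

Some feasible $\beta^0$ has penalty equal to the first term. To construct it, we solve $Y_{g_0}\beta_{g_0}=Uy$, which is possible since $\nu<p$. We then add an element of $\bigoplus_g\ker Y_g$ to satisfy $X'\beta=U'y$. This is almost surely possible, because that space is independent of $X'$ and has dimension $G(p-\nu)\ge n$.

By Section 2.2,

$$\Omega_0(\hat\beta^\kappa)\le\Omega_\kappa(\hat\beta^\kappa)\le\Omega_\kappa(\beta^0),$$

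and the right side tends to $\Omega_0(\beta^0)$ as $\kappa\to0$. Equation 21 then forces

$$Y_g\hat\beta_g^\kappa\to0\quad\text{for all } g\ne g_0,\qquad Y_{g_0}\hat\beta^\kappa_{g_0}\to Uy. \tag{22}$$

Every branch but one becomes orthogonal to all of its minibatch gradients. The entire penalty falls on a single branch, which the teacher does not use.

Any $x\in\mathbb R^p$ satisfies $\|x\|^2\ge(Y_gx)^\top(Y_gY_g^\top)^{-1}(Y_gx)$. We apply this to $x=\hat\beta_g^\kappa-\beta_g^*$ and let $\kappa\to0$.

For $g\le s$, the bound becomes the squared projection of $\beta_g^*$ on a uniformly random $\nu$-dimensional subspace. This equals $(\mu+o(1))\ell_g^2$.

For $g=g_0$, the bound becomes $(Uy)^\top(Y_gY_g^\top)^{-1}(Uy)$. For each fixed $g>s$, the vector $Uy\sim\mathcal N(0,(1+\eta)I)$ is independent of $Y_g$, so this form is distributed as $(1+\eta)\chi^2_\nu/\chi^2_{p-\nu+1}$. By a union bound it equals $(1+\eta)\mu/(1-\mu)+o(1)$ for all $g>s$, including $g_0$. Summing these contributions proves Equation 7.

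Nonlinear branches can hide from the regularizer in the same way. Suppose the output of a network contains a term $a\,f(x;\vartheta)$, where $a$ is a scalar and $f$ is positively homogeneous of degree $d$ in $\vartheta$. The rescaling $(a,\vartheta)\to(\rho^{-d}a,\rho\vartheta)$ preserves the output. It multiplies $\nabla_\vartheta\hat C_k$ by $\rho^{-1}$ and $\partial_a\hat C_k$ by $\rho^d$. If the $m$ numbers $\partial_a\hat C_k$ vanish, the contribution of this branch to $C_{reg}$ therefore tends to zero as $\rho\to\infty$, however complicated $f$ is. For the averaged regularizer with $B<N$, the same escape requires all $N$ per-example derivatives to vanish. We have not proved that SGD finds such points in nonlinear networks.

## 5 Discussion

The implicit regularizer of SGD is an empirical average over minibatches, and like any empirical average it can be overfitted. In our model, the number of minibatches needed to prevent this is set by the fan-in of one branch. It does not depend on the number of branches or on the hidden width.

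Our exact results are limited to linear branches, Gaussian inputs and long training at small learning rates. We do not treat $\mu=1$, or $\mu<1$ with no weight decay at all, and we report no experiments. For ResNets on CIFAR-10 with data augmentation, Geiping et al. (2022) found that fixing the batches lowered accuracy from 95.70% to 95.25%. They attributed this to batch normalization, since the gap was not significant with group normalization. Our analysis shows that a gap can arise without any normalization. It suggests looking for one in long runs where the training loss stays above zero and an epoch contains few minibatches.

## A The limit of small learning rates

We derive Equation 10 by tracking an approximate projection of the iterate onto $\mathcal M$, following the idea of Katzenberger (1991) and Li et al. (2022). Constants in this appendix may depend on the data, the dimensions and the time horizon.

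**Reaching the minima.** Gradient flow on $C$ conserves

$$a_ga_g^\top-W_gW_g^\top=\Theta_g\operatorname{diag}(1,-I)\,\Theta_g^\top.$$

By our assumption on the initialization, this matrix has rank $p+1$ and one positive eigenvalue. That eigenvalue bounds $\|a_g\|^2$ from below.

Since $X$ has full row rank, $JJ^\top\succeq\sum_g\|a_g\|^2X_gX_g^\top\succeq c_1^2I$ along the flow, for some $c_1>0$. Therefore

$$-\frac{d}{dt}\|r\|=\frac{\|J^\top r\|^2}{n\|r\|}\ \ge\ c_1\|\dot\omega\|\ \ge\ \frac{c_1^2}n\|r\|.$$

The path has finite length and converges to a point of $\mathcal M$, which we call $\omega(0)$. By the conservation law, every $\Theta_g(0)$ has rank $p+1$.

**Moving along the minima.** Let $h=m\epsilon$, and let $\omega^j$ be the iterate after $j$ epochs. Uniformly on compact sets, a Taylor expansion gives

$$\omega^{j+1}=\omega^j-h\nabla C(\omega^j)+h^2f_j(\omega^j)+O(h^3). \tag{23}$$

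The $f_j$ are independent and identically distributed draws from a finite set of polynomial vector fields. Any two minibatches appear in either order with equal probability. As in Smith et al. (2021), this gives

$$\mathbb Ef_j=\tfrac14\nabla\|\nabla C\|^2-\tfrac1m\nabla\big(C_{reg}+\kappa\|\omega\|^2/4\big),$$

where $C_{reg}$ is averaged over partitions in the resampled case. The field $\bar f=P\,\mathbb Ef_j$ is smooth near $\mathcal M$, and equals $-P\nabla R/m$ on $\mathcal M$.

Fix a horizon $\tau$, which corresponds to $\tau m/h^2$ epochs. Choose a compact tube around the solution of Equation 10 on which $J$ has full row rank. Inside the tube, $r^{j+1}=(I-hJJ^\top/n)r^j+O(h^2)$. Hence, for some $c_2>0$,

$$\|r^{j+1}\|\le(1-c_2h)\|r^j\|+O(h^2). \tag{24}$$

The map $\pi(\omega)=\omega-J^\top(JJ^\top)^{-1}r$ has derivative $P+O(\|r\|)$. We also have $P\nabla C=0$ and $\|\omega^{j+1}-\omega^j\|=O(h\|r^j\|+h^2)$. Therefore

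$$\pi(\omega^{j+1})-\pi(\omega^j)=h^2Pf_j(\omega^j)+O(h\|r^j\|^2+h^3). \tag{25}$$

Let $\delta>0$ be small. Equation 23 is a convergent discretization of gradient flow on $C$. For small $h$, the iterate is therefore within $\delta$ of $\omega(0)$ after a deterministic number $j_0$ of epochs, where $j_0h$ is bounded in terms of $\delta$.

From then until the horizon or the first exit from the tube, Equation 24 gives $\|r^j\|=O(\delta+h)$ and $\sum_jh\|r^j\|^2=O(\delta^2+h)$. Summing Equation 25, we obtain

$$\omega^j=\omega(0)+h^2\sum_{i=j_0}^{j-1}\bar f(\omega^i)+\mathcal W_j+O(\delta+h).$$

Here $\mathcal W_j$ is a stopped martingale with $O(h^{-2})$ increments of size $O(h^2)$. By Doob's inequality, its maximum is $O(h)$ in probability.

Since $j_0h^2\to0$, Gronwall's inequality gives $\|\omega^j-\omega(jh^2/m)\|=O(\delta)+o(1)$, uniformly over these epochs. For small $\delta$, this rules out an exit from the tube with probability tending to one. Iterates inside an epoch differ by $O(h)$. Letting $h\to0$ and then $\delta\to0$ proves the claim.

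## B The spectrum of a random partition

We condition on $\zeta$. With probability tending to one, $\|\zeta\|^2=(1+o(1))\eta n$ and $\|\zeta\|_\infty^2=O(\log n)$. Under our assumptions, $\log n=O(\log p)$ and $B$ is of order $s\ge p^{c_0}$.

**Resampled minibatches.** Here $S_g$ is a common multiple of $X_g^\top\operatorname{diag}(\zeta_i^2)X_g/\|\zeta\|^2$. Fix a unit vector and $\delta\in(0,1)$. By Bernstein's inequality, the quadratic form of this matrix is within $\delta$ of 1, except with probability $2\exp(-c_3\delta^2n/\log n)$. Since $n/\log n\gg p$, a union bound over all branches and over a $1/4$-net of size $9^p$ shows that the matrix is $I+o(1)$.

**Fixed minibatches.** We first assign each example to an independent uniform batch, and let $Z_0$ be the resulting version of $Z$. Both $Z$ and $Z_0$ annihilate the constant vector $\mathbf 1$. On $\mathbf 1^\perp$, the matrix $Z_0^\top Z_0$ is a sum of independent positive semidefinite matrices, each of norm at most $\Lambda=2\|\zeta\|_\infty^2$. Its mean is $\bar\lambda I$, where $\bar\lambda=2\|\zeta\|^2/m=(1+o(1))\eta B$.

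By the matrix Chernoff bound (Tropp, 2012), all its eigenvalues lie in $(1\pm\delta)\bar\lambda$, except with probability $2m\exp(-\delta^2\bar\lambda/3\Lambda)$. This probability tends to zero.

Next we remove uniformly chosen surplus examples from each overfull batch, and assign them uniformly to the vacancies. By symmetry, the result is a uniform partition into batches of size $B$. With probability tending to one, each batch gains or loses $O(\sqrt{B\log n})$ examples.

The matrix $Z-Z_0$ thus has $O(\sqrt{B\log n})$ non-zero entries per column and at most four per row, each of size $O(\sqrt{\log n})$. The squared operator norm is at most the product of the largest absolute row sum and the largest absolute column sum. Hence

$$\|Z-Z_0\|^2=O(\sqrt B\log^{3/2}n)=o(B).$$

It follows that $Z$ has exactly $m-1$ non-zero singular values, all equal to $(1+o(1))\sqrt{\eta B}$.

For $K$ independent partitions, we place the $K$ matrices side by side. The blocks of each row of $Z_0$ are independent with mean zero, so the mean of $Z_0^\top Z_0$ is block diagonal. The same argument then applies on the complement of the $K$ blockwise constant vectors.

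## C The penalty of a single branch

We prove Equation 16, omitting the index $g$. Both $\Phi$ and $\varphi$ are positively homogeneous. They are Lipschitz with a bounded constant on the event that $\|A\|+\|z\|/t$ is bounded. By a finite net, it suffices to treat one pair $(c,b)$ with $c^2+b^2=1$.

Below, $\approx$ denotes equality up to any fixed tolerance, outside an event of probability exponentially small in $p$. Let $z^\perp$ be the component of $z$ orthogonal to $\theta$. Note that $z\cdot\theta/t\approx0$, and that $\varphi(c,b)$ is non-increasing in $b$.

**Resampled minibatches.** Here $A=I$ and $\|z^\perp\|/t\approx1$. Therefore $\Phi(c,b)\approx\min_{0\le\rho\le b}\varphi(c,\rho)=\varphi(c,b)$. This case is the usual group norm. The noiseless threshold $n=2sp$ implied by Equation 5 agrees with the known one for long blocks (Donoho et al., 2013).

**Fixed minibatches.** We write $\|Av\|=\max_{\|\mathbf u\|\le1}\mathbf u\cdot(cA\theta+Aw)$. The restriction of $A$ to $\theta^\perp$ is independent of $A\theta$ and $z$, so we may apply the min-max theorem to it. The problem is convex-concave, and both comparison inequalities hold. The auxiliary value is

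$$\mathsf A=\min_{w\perp\theta,\ \|w\|\le b}\ \Big(\big\|cA\theta+\|w\|\,\mathbf g/\sqrt\nu\big\|+\mathbf h\cdot w/\sqrt\nu\Big)_+-z\cdot(c\theta+w)/t,$$

where $\mathbf g\in\mathbb R^\nu$ and $\mathbf h\in\theta^\perp$ are standard Gaussian.

Uniformly in $\rho\in[0,1]$, we have $\|cA\theta+\rho\,\mathbf g/\sqrt\nu\|\approx\sqrt{c^2+\rho^2}$. The vector $\mathbf q=z^\perp/t-\mathbf h/\sqrt\nu$ satisfies

$$\|\mathbf q\|^2\approx\frac p{t^2}+\frac p\nu\approx\Big(1-\frac1\mu\Big)+\frac1\mu=1.$$

Dropping the positive part, we see that $\mathsf A$ is at least $\min_{0\le\rho\le b}\varphi(c,\rho)=\varphi(c,b)$, up to the tolerance.

For the reverse bound we take $w=b\,\mathbf q/\|\mathbf q\|$. Then $\mathbf h\cdot w/\sqrt\nu\approx-b/\mu$, so the bracket is approximately $1-b/\mu>0$. The positive part has no effect, and the objective is approximately $1-b=\varphi(c,b)$.

Thus $\mathsf A\approx\varphi(c,b)$, and the two comparison inequalities give $\Phi(c,b)\approx\varphi(c,b)$.
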